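# Minimax optimal model averaging for high-dimensional quantile regression with nonignorable nonresponse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the best weighted average of $S$ candidate quantile predictors can be mimicked when responses are missing not at random. The response mechanism is logistic in the outcome and in $p$ covariates, of which at most $s$ are active. The conditional law of the outcome is not modelled and need not be smooth in the covariates. We construct weights whose prediction risk exceeds the oracle risk by at most a constant times
$$
\psi_n+\min\{(s\log p/n)^2,\ \log p/n\},
$$
where $\psi_n$ is the complete-data rate of convex aggregation. A matching lower bound holds for $p\ge n^{1+\nu}$ and $S\le p$. In that range this rate is also the exact threshold that the oracle excess risk must dominate for asymptotic optimality. The method imputes one binary score per observation, sequentially, so as to cancel the first-order effect of estimating the mechanism.

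## 1 Introduction

Quantile regression (Koenker 2005) is a standard tool for predicting features of a response other than its mean. With many covariates there are many plausible models, and averaging them is often preferable to choosing one. Following Hansen (2007), a weighting rule is called asymptotically optimal if the ratio of its risk to that of the best weights tends to one. Lu and Su (2015), Wang et al. (2023) and D. Gu et al. (2025) established results of this kind for the check loss.

For complete data, finite-sample results are also available. Tsybakov (2003) found the minimax rate of convex aggregation under squared loss, and Lecué (2013) showed that empirical risk minimization attains it. Recent contributions include Peng (2026) on affine estimators and Yu et al. (2026) on penalized M-estimators.

Responses are often missing not at random (MNAR), a situation commonly described by exponential tilting (Kim and Yu 2011; Shao and Wang 2016). Xiong et al. (2025) introduced semiparametric model averaging (SMA) for the conditional quantile function (CQF) in this setting. Their Theorem 2 and Corollary 1 assert its asymptotic optimality. SMA smooths over the covariates, and their bandwidth conditions $h\to0$ and $\sqrt n\,h^{p+2k}/\log n\to\infty$ force $p=o(\log n)$. Their condition (B6) allows $o(\sqrt n)$ candidates, and no lower bound is given.

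Smoothing can be avoided by inverse probability weighting, at the cost of the squared error of the estimated mechanism. Orthogonal learning replaces this cost by a product of two nuisance errors (Foster and Syrgkanis 2023; Lan and Syrgkanis 2023), which improves the rate only if an outcome regression can be learned. For scalar targets, one learnable nuisance can suffice for a second-order remainder. Wang and Shah (2020) proved this for the average treatment effect with a sparse logistic propensity score; see Y. Gu et al. (2026) and Y. Gu (2026) for black-box learners. The correction of Wang and Shah uses the parametric form of the propensity given the covariates. Under MNAR, that probability contains an unrestricted function of the covariates. Model averaging also needs a correction that is valid for all weights at once.

This paper makes three contributions.

1. We give a weighting rule with a finite-sample oracle inequality for arbitrary bounded candidates and a possibly misspecified mechanism.
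2. Under the logistic mechanism, the cost of nonresponse is the square of the usual plug-in bound, and it never exceeds $\log p/n$ in order. Asymptotic optimality for the prediction risk then needs only $\log p+\log S=o(n)$.
3. We show that the rate cannot be improved, even when the CQF and all candidates are linear.

Section 2 treats the response mechanism and Section 3 defines the weights. Section 4 contains the main results, and Section 5 discusses computation. All proofs are in the Appendix.

## 2 Model and estimation of the MNAR mechanism

### 2.1 Model specification

Let $x\in\mathbb R^p$ be a covariate vector, which may contain an intercept. The outcome $y$ is observed if and only if $r=1$. Fix $\tau\in(0,1)$ and write $\mu(x)$ for the $\tau$-th conditional quantile of $y$. The odds of nonresponse are
$$
\omega(x,y)=\Pr(r=0\mid x,y)/\Pr(r=1\mid x,y),
$$
so that
$$
E(r\omega\mid x,y)=E(1-r\mid x,y).\tag{2.1}
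$$
The logistic model is $\omega_\theta=\exp(\varphi^\top x+\gamma y)$, with $\theta=(\varphi,\gamma)$ in
$$
\Theta_s=\{\theta:\ \|\varphi\|_1\le B,\ |\gamma|\le B,\ \|\varphi\|_0\le s,\ \varphi_j=0\text{ for }j\notin J\}.
$$
The set $J$ is known, and coordinates outside it are nonresponse instruments. Any $1\le s\le p$ is allowed, so sparsity is optional.

We have three independent samples $\mathcal D_1,\mathcal D_2,\mathcal D_3$, each of $n$ i.i.d. copies of $(x,r,ry)$. The symbol $P$ denotes expectation over a new observation with all estimators held fixed, and $\|f\|^2=Pf^2$. We assume $1\le\log p\le n$ and put
$$
\alpha=\sqrt{\log p/n},\qquad a_n=\min(s\alpha^2,\alpha).
$$
Constants $C$, and those hidden in $\lesssim$, depend only on $\tau$ and the constants in the stated conditions.

### 2.2 Moment estimation for the response mechanism

We use a minimum distance estimator followed by a one-step correction, a standard scheme in high-dimensional moment problems (Belloni et al. 2018). Let
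$$
U(\theta)=P[\{r\omega_\theta-(1-r)\}x].
$$
Write $P^{(k)}$ for the average over $\mathcal D_k$ and $U^{(k)}$ for the corresponding version of $U$. Let $\check\theta=(\hat\varphi,\check\gamma)$ minimize $\|U^{(1)}(\theta)\|_\infty$ over $\Theta_s$. With $K$ as in the conditions below, let $\hat b$ minimize
$$
G_n(b)=\max_{j\in J}\big|P^{(1)}\{(1-r)x_j\,b^\top x\}\big|+s^{-1/2}\big|P^{(1)}\{r\omega_{\check\theta}\,y\,b^\top x\}-1\big|
$$
over $\|b\|_1\le K$. Let $\hat\gamma$ be the projection of $\check\gamma-\hat b^\top U^{(2)}(\check\theta)$ onto $[-B,B]$, and set
$$
\hat\omega=\exp(\hat\varphi^\top x+\hat\gamma y).\tag{2.2}
$$

### 2.3 Properties of the estimator

We use the following conditions.

- **(A1)** $\|x\|_\infty\le1$, $|y|\le B$, and $\omega=\omega_{\theta_0}$ for some $\theta_0=(\varphi_0,\gamma_0)\in\Theta_s$.
- **(A2)** $P(v^\top x)^2\ge\|v\|_2^2/K$ and $P(v^\top x)^4\le K\{P(v^\top x)^2\}^2$ for all $v\in\mathbb R^p$.
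- **(A3)** (i) $|\gamma-\gamma_0|\le K\|U(\theta)\|_\infty$ on $\Theta_s$. (ii) Some $b_0$ with $\|b_0\|_1\le K$ satisfies $P\{(1-r)y\,b_0^\top x\}=1$ and $P\{(1-r)x_j\,b_0^\top x\}=0$ for all $j\in J$.

Condition (A1) keeps the response probability away from zero and one, and (A2) is a usual design condition. Condition (A3) is a quantitative form of identification by an instrument.

For an example, suppose $J$ omits one coordinate $z$, and let the subscript $0$ denote conditioning on $r=0$. Suppose that $E_0(z\mid x_J)$ is linear with coefficients bounded in $\ell_1$, and that $t^{-1}\mathrm{Cov}_0(e^{ty},z\mid x_J)\ge c>0$ for $0<|t|\le2B$. With $\tilde z=z-E_0(z\mid x_J)$,
$$
P[\{r\omega_\theta-(1-r)\}\tilde z]=P\big[(1-r)e^{(\varphi-\varphi_0)^\top x}\,\mathrm{Cov}_0(e^{(\gamma-\gamma_0)y},z\mid x_J)\big].
$$
This gives (i), and (ii) holds with $b_0^\top x$ proportional to $\tilde z$.

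**Lemma 1.** *Under (A1)–(A3),*
$$
E\big[\alpha^2\|\hat\varphi-\varphi_0\|_1^2+P\{(\hat\varphi-\varphi_0)^\top x\}^4+(\hat\gamma-\gamma_0)^2\big]\lesssim n^{-1}+a_n^2 .
$$

The lemma bounds $E\|\hat\omega-\omega\|^2$ only by a multiple of $a_n$. The weights of the next section depend on the error in $\hat\varphi$ through the smaller quantities displayed in the lemma.

## 3 Balanced model averaging for the conditional quantile function

Let $f_1,\dots,f_S$, $S\ge2$, be candidate predictors. They are fitted on a separate training sample, on which we condition throughout. Let $\mathcal H$ be the unit simplex in $\mathbb R^S$, and put $f_w=\sum_lw_lf_l$ and $\mathcal F=\{f_w:w\in\mathcal H\}$. The complete-data rate for $m$ observations is
$$
\psi_m=\begin{cases}S/m,&S\le\sqrt m,\\[2pt] \min\big\{1,\sqrt{\log(eS/\sqrt m)/m}\big\},&S>\sqrt m.\end{cases}
$$
The product $m\psi_m$ is nondecreasing in $m$ and lies in $[1,S]$. The procedure uses an upper bound $W$ for the odds and an upper bound $L$ for the conditional density of $y$.

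We first describe one update of a current predictor $f^\circ\in\mathcal F$ on a block of $m$ observations. Identify a function with its vector of values on the block. Write $\langle u,v\rangle_m=m^{-1}\sum_iu_iv_i$ and $\|u\|_m^2=\langle u,u\rangle_m$. For $v\in\mathbb R^m$ define
$$
N(v)=\psi_m^{-1/2}\sup\{\langle v,D\rangle_m:\ D\in\mathcal F-\mathcal F,\ \|D\|_m^2\le\psi_m\},
$$
$$
\Psi(v)=\max_{j\le p}N(v_1x_{1j},\dots,v_mx_{mj})^2 .
$$
Then $N$ is a seminorm with $N(v)\le\|v\|_m$, and $\Psi$ is convex. Both depend on the block only through its covariates.

Let $I_i=1\{y_i\le f^\circ(x_i)\}$, and let $\epsilon=(\epsilon_1,\dots,\epsilon_m)$ consist of independent uniform signs. For $i=1,\dots,m$ in turn, compute
$$
\begin{aligned}
V_i(u)&=E_\epsilon\Psi(e_1,\dots,e_{i-1},u,W\epsilon_{i+1},\dots,W\epsilon_m),\\
h_i&=1\{V_i(-W)\le V_i(W)\},\\
e_i&=r_i\hat\omega(x_i,y_i)(I_i-h_i),\\
Z_i&=r_iI_i+(1-r_i)h_i+e_i-\tau .
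\end{aligned}\tag{3.1}
$$
The updated predictor is
$$
f^+\in\arg\min_{f\in\mathcal F}\big\{\langle Z,f\rangle_m+4L\|f-f^\circ\|_m^2\big\}.\tag{3.2}
$$

Here $Z_i$ is an augmented inverse probability weighted score (Robins et al. 1994) in which $h_i$ imputes $I_i$. The bit $h_i$ does not estimate a conditional probability. It is chosen before $(r_i,r_iy_i)$ is read, so the score is unbiased when $\hat\omega=\omega$. It also fixes the sign of $e_i$, and this is enough to keep $e$ nearly orthogonal to all products $x_jD$.

The choice of $h_i$ is the method of conditional expectations, used in sequential prediction by Cover (1965) and Rakhlin et al. (2012). Deshpande et al. (2018) used sequentially built corrections for a different debiasing problem.

To define the weights, fix $\kappa\in(0,1/3]$. Let $T$ be the number of integers $j\ge0$ with $\kappa(1-\kappa)^jn\ge1$. Take disjoint blocks of $\mathcal D_3$ of sizes
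$$
m_k=\lfloor\kappa(1-\kappa)^{T-k}n\rfloor,\qquad k=1,\dots,T.
$$
Start from $f_1$ and apply (3.1)–(3.2) on these blocks in order. The estimator $\hat w\in\mathcal H$ is a weight vector of the final predictor.

## 4 Asymptotic behaviors

Let $\rho_\tau(u)=u(\tau-1\{u\le0\})$ and $R(f)=P\rho_\tau\{y-f(x)\}$. As in Xiong et al. (2025), the final prediction risk and its excess version are
$$
\mathrm{FPR}(w)=R(f_w),\qquad \mathrm{EFPR}(w)=R(f_w)-R(\mu).
$$
Put $\zeta_n=\min_{\mathcal H}\mathrm{EFPR}$ and $\mathrm{Reg}(w)=\mathrm{EFPR}(w)-\zeta_n$. We impose the following conditions.

- **(B1)** $|y|\le B$, $\max_l|f_l|\le B$, and $0\le\omega,\hat\omega\le W$.
- **(B2)** The conditional density of $y$ given $x$ is at most $L$, and is at least $1/L$ within distance $1/L$ of $\mu(x)$.
- **(B3)** This density is at least $1/L$ between $\min_lf_l(x)$ and $\max_lf_l(x)$.

These conditions place no smoothness or sparsity restriction on how the law of $y$ depends on $x$. Condition (B3) gives strong convexity on $\mathcal F$. We use it for the exact rate, but it is not needed for asymptotic optimality.

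The first theorem does not assume a logistic mechanism. For any estimated odds, define
$$
\mathcal R(\hat\omega)=\inf_{v\in\mathbb R^p}\Big\{\|v\|_1^2(\psi_n+\alpha^2)+\|\hat\omega-\omega-\hat\omega\,v^\top x\|^2\Big\}.
$$

**Theorem 1 (Oracle inequality).** *Assume (B1) and (B2), and let $\hat\omega$ be independent of $\mathcal D_3$. There is $\kappa_0=\kappa_0(B,L)>0$ such that, for $0<\kappa\le\kappa_0$,*
$$
E\{\mathrm{Reg}(\hat w)\mid\hat\omega\}\le C\kappa\zeta_n+C\kappa^{-2}\{\psi_n+\mathcal R(\hat\omega)\}.
$$
*If (B3) also holds, the term $C\kappa\zeta_n$ can be omitted.*

The choice $v=0$ gives the plug-in cost $\|\hat\omega-\omega\|^2$. Other choices remove the part of the relative error of $\hat\omega$ that is linear in $x$. For the logistic model, take $W=e^{B+B^2}$ and write
$$
\Gamma_n=\psi_n+a_n^2=\psi_n+\min\{(s\log p/n)^2,\ \log p/n\}.
$$

**Theorem 2 (Asymptotic optimality).** *Assume (A1)–(A3), (B1) and (B2), and use the odds (2.2).*

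*(i) If (B3) holds and $\kappa=\kappa_0$, then $E\,\mathrm{Reg}(\hat w)\le C\Gamma_n$. Hence*
$$
\frac{\mathrm{FPR}(\hat w)}{\min_{\mathcal H}\mathrm{FPR}}=1+O_p(\Gamma_n),\qquad
\frac{\mathrm{EFPR}(\hat w)}{\min_{\mathcal H}\mathrm{EFPR}}=1+O_p(\Gamma_n/\zeta_n),
$$
*where the second statement requires $\zeta_n>0$.*

*(ii) Without (B3), let $\kappa=\kappa_n\to0$. The first ratio tends to one in probability if $\Gamma_n=o(\kappa_n^2)$, and the second does so if $\Gamma_n=o(\kappa_n^2\zeta_n)$.*

Thus optimality for FPR is attainable whenever $\log p+\log S=o(n)$, and optimality for EFPR whenever $\zeta_n/\Gamma_n\to\infty$. The complete-data rate is attained if $s\lesssim\sqrt n/\log p$. It is attained without any sparsity if $\log p\lesssim n\psi_n$. For a dense mechanism and a fixed number of candidates, $\zeta_n$ need only dominate $\log p/n$, whereas the plug-in bound requires it to dominate $\sqrt{\log p/n}$.

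The weights remain optimal when stable candidates are refitted on all the data.

**Corollary 1.** *Let $\tilde f_1,\dots,\tilde f_S$ depend arbitrarily on the data, and put $d_n=\max_l\|\tilde f_l-f_l\|$. If the FPR ratio in Theorem 2 tends to one and $d_n=o_p(1)$, it still tends to one when every $f_l$ is replaced by $\tilde f_l$ in its numerator and denominator. The same holds for the EFPR ratio if $d_n^2=o_p(\zeta_n)$.*

We next show that both terms of $\Gamma_n$ are necessary.

**Theorem 3 (Lower bound).** *Fix $\tau\in(0,1)$, $\gamma_0\ne0$ and $\nu>0$. There are positive constants $B,K,L,c,n_0$ with the following property. Let*
$$
n\ge n_0,\quad n^{1+\nu}\le p\le e^n,\quad 2\le s\le p,\quad 2\le S\le p,\quad 0\le\zeta\le c.
$$
*There exist $S$ linear candidates, a set $J$ and a finite family of laws satisfying (A1)–(A3) and (B1)–(B3), each with tilting parameter $\gamma_0$, a linear CQF and $\zeta_n=\zeta$, such that every rule $\tilde w\in\mathcal H$ based on $3n$ observations satisfies*
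$$
\Pr\{\mathrm{Reg}(\tilde w)\ge c\,\Gamma_n\}\ge1/3
$$
*under at least one law in the family.*

In this range $\Gamma_n$ is therefore the minimax regret, up to constants. If $0<\zeta_n=O(\Gamma_n)$, no rule has an EFPR ratio tending to one uniformly, so the threshold in Theorem 2 is sharp.

**Remark 1.** The lower bound applies even if $\gamma_0$ and the law of $x$ are known. It includes $\zeta=0$, where some weighted average is exactly correct. The construction behind the term $a_n^2$ uses $\gamma_0\ne0$: it changes the law of the nonrespondents with $x$ while the conditional quantile stays constant.

## 5 Implementation

Each value of $\Psi$ requires $p$ second-order cone programs in $2S$ variables, and (3.2) is a quadratic program. The expectations $V_i(\pm W)$ may be replaced by averages over $m^4$ fresh sign vectors. Appendix A.2 shows that this changes only the constants in our bounds. Given $\hat\omega$, the weights are then obtained from polynomially many convex programs.

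We make no such claim for $\check\theta$, which solves a nonconvex problem. Any estimator in $\Theta_p$ that is independent of $\mathcal D_3$ and satisfies the conclusion of Lemma 1 can replace $(\hat\varphi,\hat\gamma)$.

## Conclusion

A high-dimensional logistic MNAR mechanism adds $\min\{(s\log p/n)^2,\log p/n\}$ to the minimax regret of quantile model averaging, and no outcome model is needed to attain this rate. Compared with the optimality theorem of Xiong et al. (2025), this permits nearly exponentially many covariates and candidates and gives the sharp threshold for the oracle excess risk.

The results concern a new weighting rule with sample splitting. They do not analyse the SMA criterion, and our design and identification conditions are not implied by those stated for SMA. We have not studied parsimony of the weights or numerical performance. The upper bound holds outside the range of Theorem 3, but we do not claim that it is sharp there.

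## Appendix. Proofs

Besides textbook inequalities, we use two facts about uniform signs.

- **Contraction** (Meir and Zhang 2003). If each $\phi_i$ is $\lambda$-Lipschitz, $\mathcal T\subset\mathbb R^m$ is bounded and $G$ is a bounded function on $\mathcal T$, then
$$E\sup_{t\in\mathcal T}\Big\{\sum_i\epsilon_i\phi_i(t_i)+G(t)\Big\}\le E\sup_{t\in\mathcal T}\Big\{\lambda\sum_i\epsilon_it_i+G(t)\Big\}.$$
- **Convex concentration** (Boucheron et al. 2013, Theorem 6.10). If $G$ is convex and $\lambda$-Lipschitz for the Euclidean norm, then $\Pr\{G(\epsilon)>EG(\epsilon)+u\}\le e^{-u^2/(8\lambda^2)}$ for $u>0$.

### A.1 Proof of Lemma 1

Let $\Delta$ be the supremum of $|(P^{(1)}-P)g|$ over the functions
$$
\{r\omega_\theta-(1-r)\}x_j,\qquad r\omega_\theta yx_j,\qquad (1-r)x_jx_l\qquad(\theta\in\Theta_s;\ j,l\le p).
$$
These functions are uniformly bounded, so $\Delta\lesssim1$. The class $\{\varphi^\top x+\gamma y:\theta\in\Theta_s\}$ has Rademacher average $O(\alpha)$. For fixed $j,l$, symmetrization and contraction therefore bound the expected supremum by $C\alpha$. The bounded differences inequality and a union bound over $j,l$ give $E\Delta^4\lesssim\alpha^4$.

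Put $\delta=\hat\varphi-\varphi_0$, $\eta=\check\gamma-\gamma_0$ and $\sigma=\|\delta^\top x\|$. Since $U(\theta_0)=0$, we have $\|U(\check\theta)\|_\infty\le2\Delta$, and (A3)(i) gives $|\eta|\lesssim\Delta$. By (2.1),
$$
U(\check\theta)=P\{(1-r)(e^{\delta^\top x+\eta y}-1)x\}.\tag{P.1}
$$
The exponent is bounded and $\Pr(r=0\mid x,y)$ is bounded below. Hence $\delta^\top U(\check\theta)\ge\sigma^2/C-C|\eta|\sigma$, which yields $\sigma^2\lesssim\|\delta\|_1\Delta+\Delta^2$. Also $\|\delta\|_1\le\min(2B,\sqrt{2sK}\sigma)$. With $\bar\Delta=\min(\Delta,s\Delta^2)$, it follows that
$$
\|\delta\|_1\lesssim\min(1,s\Delta),\qquad\sigma^2\lesssim\bar\Delta.\tag{P.2}
$$
Since $E\bar\Delta^2\lesssim a_n^2$, (P.2) and (A2) bound the first two terms of the lemma.

Define $G$ as $G_n$, with $P$ in place of $P^{(1)}$ and $1-r$ in place of $r\omega_{\check\theta}$. On $\|b\|_1\le K$,
$$
|G_n(b)-G(b)|\lesssim\Delta+s^{-1/2}(\sigma+|\eta|)\lesssim\Delta.
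$$
As $G(b_0)=0$, we get $G(\hat b)\lesssim\Delta$. Expand the exponential in (P.1), and recall that $\delta$ is supported on $J$. This gives
$$
|\eta-\hat b^\top U(\check\theta)|\lesssim\Delta\|\delta\|_1+\min(1,\sqrt s\,\Delta)|\eta|+\sigma^2+\eta^2\lesssim\bar\Delta.
$$
Given $\mathcal D_1$, the average $\hat b^\top U^{(2)}(\check\theta)$ has mean $\hat b^\top U(\check\theta)$ and variance $O(1/n)$. Projection cannot increase the error, so $E(\hat\gamma-\gamma_0)^2\lesssim n^{-1}+a_n^2$. ∎

### A.2 Bounds for one block

In this subsection we condition on $\hat\omega$, on earlier blocks, and on the covariates of the current block. The first lemma is a known type of local complexity bound for convex hulls (compare Bellec 2019), proved by Maurey's sampling argument.

**Lemma 2.** *$EN(\epsilon)^2\lesssim\psi_m$ and $E\Psi(\epsilon)\lesssim\psi_m+\log p/m$.*

*Proof.* We first show $EN(\epsilon)\lesssim\sqrt{\psi_m}$. This is immediate if $\psi_m=1$. If $S\le\sqrt m$, bound $N(\epsilon)$ by the $\|\cdot\|_m$-norm of the projection of $\epsilon$ onto the span of the candidates. Its mean is at most $\sqrt{S/m}$.

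Otherwise $\psi_m^2=\ell/m<1$, where $\ell=\log(eS/\sqrt m)\ge1$. Put $k=\lceil1/\psi_m\rceil$. Let $\mathcal C$ consist of the differences of two averages of $k$ candidates, with repetitions allowed. Since $eS\psi_m=e^\ell\sqrt\ell$,
$$
\log|\mathcal C|\le2k\log(e+eS/k)\le12\ell/\psi_m=12m\psi_m.
$$
Given $D=f_w-f_{w'}$, sample $k$ indices from $w$ and $k$ from $w'$, independently. This produces a random $D'\in\mathcal C$ with mean $D$ and $E\|D'\|_m^2\le\|D\|_m^2+2B^2/k$. Therefore
$$
N(\epsilon)\le\sqrt{1+2B^2}\,\max_{D'\in\mathcal C}\frac{|\langle\epsilon,D'\rangle_m|}{\|D'\|_m},
$$
with $0/0=0$. The maximum has mean at most $\sqrt{2\log(2|\mathcal C|)/m}\lesssim\sqrt{\psi_m}$.

Each map $\epsilon\mapsto N(\epsilon_1x_{1j},\dots,\epsilon_mx_{mj})$ is convex and $m^{-1/2}$-Lipschitz, where we use the normalization $\|x\|_\infty\le1$, in force throughout the paper. By contraction its mean is at most $EN(\epsilon)$. Convex concentration, a union bound and integration give
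$$E\Psi(\epsilon)\lesssim\psi_m+(1+\log p)/m.$$
The same argument for $N$ alone gives the first claim, since $\psi_m\ge1/m$. ∎

**Lemma 3 (Balance).** *For every realization of the responses, $\Psi(e)\le W^2E_\epsilon\Psi(\epsilon)$.*

*Proof.* Let $\bar V_i=\{V_i(-W)+V_i(W)\}/2$. By convexity, $V_i(0)\le\bar V_i$. If $h_i=1$, then $e_i\in[-W,0]$ and $V_i(-W)\le\bar V_i$. If $h_i=0$, then $e_i\in[0,W]$ and $V_i(W)\le\bar V_i$. In both cases convexity gives $V_i(e_i)\le\bar V_i$.

Now $\bar V_{i+1}=V_i(e_i)$, $\bar V_1=W^2E_\epsilon\Psi(\epsilon)$ and $V_m(e_m)=\Psi(e)$. Chaining the inequalities proves the lemma. ∎

If $V_i(\pm W)$ are computed with errors at most $\eta_i$, the same proof gives $V_i(e_i)\le\bar V_i+\eta_i$. Since $0\le\Psi\le W^2$ on $[-W,W]^m$, the Monte Carlo version of Section 5 has $\sum_iE\eta_i\le2W^2/m\lesssim\psi_m$. The next proof applies to it once the simulated signs are added to the filtration.

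Write $\xi_f(x)=\Pr\{y\le f(x)\mid x\}-\tau$ and $\xi=\xi_{f^\circ}$.

**Lemma 4.** *For every $v\in\mathbb R^p$,*
$$
EN(Z-\xi)^2\lesssim\psi_m+\|v\|_1^2(\psi_m+\log p/m)+E\|\hat\omega-\omega-\hat\omega\,v^\top x\|_m^2 .
$$

*Proof.* Let $Z_i^0=r_iI_i+(1-r_i)h_i+r_i\omega_i(I_i-h_i)-\tau$, with the same $h_i$ as in (3.1). Put $M_i=Z_i^0-\xi(x_i)$. Then
$$
Z_i-\xi(x_i)=M_i+e_i\,v^\top x_i+r_i(\hat\omega_i-\omega_i-\hat\omega_i\,v^\top x_i)(I_i-h_i).
$$
The bit $h_i$ depends only on the covariates and the preceding responses. By (2.1), the $M_i$ are martingale differences, and $|M_i|\le W+2$.

For a centered variable in $[-a,a]$, the mean of a convex function is largest when the variable is uniform on $\{-a,a\}$. Applying this conditionally for $i=m,\dots,1$ gives $EN(M)^2\le(W+2)^2EN(\epsilon)^2$.

The second vector in the decomposition has seminorm at most $\|v\|_1\Psi(e)^{1/2}$. For the third, use $N\le\|\cdot\|_m$. Lemmas 2 and 3 complete the proof. ∎

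### A.3 Proof of Theorem 1

Condition on $\hat\omega$, fix $v\in\mathbb R^p$, and put
$$
\mathcal E_m=\psi_m+\|v\|_1^2(\psi_m+\log p/m)+\|\hat\omega-\omega-\hat\omega\,v^\top x\|^2.
$$
The upper bound on the density gives, for square-integrable $f,f'$,
$$
0\le R(f')-R(f)-P\{\xi_f(f'-f)\}\le\tfrac L2\|f'-f\|^2.\tag{P.3}
$$
The set $\mathcal F-\mathcal F$ is convex and contains zero. By rescaling, each $D$ in this set and each $u\in\mathbb R^m$ satisfy
$$
\langle u,D\rangle_m\le N(u)\max(\sqrt{\psi_m},\|D\|_m)\le L\|D\|_m^2+L\psi_m+\frac{N(u)^2}{4L}.\tag{P.4}
$$

*Step 1: one update.* Condition on earlier blocks, fix $\bar f\in\mathcal F$, and let $D=f^+-\bar f$. By (P.3),
$$
R(f^+)-R(\bar f)\le P(\xi D)+L\|D\|^2+L\|\bar f-f^\circ\|^2.
$$
Optimality in the quadratic problem (3.2) implies
$$
\langle Z,D\rangle_m+4L\|D\|_m^2\le4L\|\bar f-f^\circ\|_m^2.
$$
Combining the two inequalities,
$$
R(f^+)-R(\bar f)\le T_1+T_2+L\|\bar f-f^\circ\|^2+4L\|\bar f-f^\circ\|_m^2.
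$$
Here, with $P_m$ the block average and suprema over $D\in\mathcal F-\bar f$,
$$
\begin{aligned}
T_1&=\sup\{(P-P_m)(\xi D+2LD^2)-L\|D\|^2-L\|D\|_m^2\},\\
T_2&=\sup\{\langle\xi-Z,D\rangle_m-L\|D\|_m^2\}.
\end{aligned}
$$
Lemma 4 and (P.4) give $ET_2\lesssim\mathcal E_m$.

For $T_1$, symmetrize with an independent copy of the block while retaining the negative quadratic terms, as in Liang et al. (2015). The map $u\mapsto\xi(x_i)u+2Lu^2$ is $(1+8LB)$-Lipschitz on $[-2B,2B]$. Contraction, (P.4) and Lemma 2 give
$$
ET_1\le2E\sup\{(1+8LB)\langle\epsilon,D\rangle_m-L\|D\|_m^2\}\lesssim\psi_m.
$$
We conclude that
$$
ER(f^+)\le R(\bar f)+5L\|\bar f-f^\circ\|^2+C\mathcal E_m.\tag{P.5}
$$

*Step 2: curvature.* Let $f^*$ minimize $R$ on $\mathcal F$. For $f\in\mathcal F$, condition (B2) and $|f-\mu|\le2B$ give
$$
R(f)-R(\mu)\ge L^{-1}P\int_0^{|f-\mu|}\min(t,1/L)\,dt\ge\frac{\min\{1,(2BL)^{-1}\}}{2L}\|f-\mu\|^2.
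$$
By the triangle inequality, there is $C_0=C_0(B,L)\ge2L$ such that
$$
\|f-f^*\|^2\le C_0\{R(f)-R(f^*)+\zeta'\}\tag{P.6}
$$
with $\zeta'=\zeta_n$. Under (B3), $R$ is $L^{-1}$-strongly convex on $\mathcal F$, so (P.6) holds with $\zeta'=0$.

*Step 3: iteration.* Set $\kappa_0=\min\{1/3,(45LC_0)^{-1}\}$, and let $u_k$ be the expected regret after block $k$. Apply (P.5) with $\bar f=(1-3\kappa)f^\circ+3\kappa f^*$. Convexity and (P.6) yield
$$
u_k\le(1-2\kappa)u_{k-1}+C\kappa^2\zeta'+C\mathcal E_{m_k}.
$$
Since $m\mathcal E_m$ is nondecreasing, $\mathcal E_{m_k}\le2\kappa^{-1}(1-\kappa)^{-(T-k)}\mathcal E_n$. Moreover $u_0\le2B$, $(1-\kappa)^T<1/(\kappa n)$ and $1-2\kappa\le(1-\kappa)^2$. Summing the geometric series gives
$$
u_T\le\frac{2B}{\kappa n}+C\kappa\zeta'+C\kappa^{-2}\mathcal E_n.
$$
The first term is absorbed because $\psi_n\ge1/n$. Taking the infimum over $v$ proves the theorem. ∎

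### A.4 Proofs of Theorem 2 and Corollary 1

Take $v=\hat\varphi-\varphi_0$, so that $\|v\|_1\le2B$. Taylor's formula gives
$$
|\hat\omega-\omega-\hat\omega\,v^\top x|=\hat\omega\,\big|1-e^{-v^\top x-(\hat\gamma-\gamma_0)y}-v^\top x\big|\lesssim(v^\top x)^2+|\hat\gamma-\gamma_0|.
$$
Lemma 1 now gives $E\mathcal R(\hat\omega)\lesssim\Gamma_n$. Also $\zeta_n\le2B$, and the density bound implies $R(f)\ge\min(\tau,1-\tau)/(4L)$ for every $f$. Theorem 2 follows from Theorem 1 and Markov's inequality.

For the corollary, $\|\sum_lw_l\tilde f_l-f_w\|\le d_n$ uniformly in $w$. The FPR statement follows because $R$ is $1$-Lipschitz and bounded away from zero.

For EFPR, take $f'=f-\xi_f/L$ in (P.3) to obtain $\|\xi_f\|^2\le2L\{R(f)-R(\mu)\}$. Using (P.3) again, $f\mapsto\{R(f)-R(\mu)\}^{1/2}$ is $\sqrt{L/2}$-Lipschitz. Refitting thus changes $\mathrm{EFPR}(w)^{1/2}$ by $o_p(\zeta_n^{1/2})$, uniformly in $w$. ∎

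### A.5 Proof of Theorem 3

We construct one family for each term of $\Gamma_n$ and use the family with the larger bound. Below, $c_*$ is a sufficiently small constant, and the constants $C$ do not depend on it.

**Step 1: a common design with an instrument.** Let $\mathcal Y=[-\tau,1-\tau]$ and $c_0=\min(\tau,1-\tau)/2$. Divide $\mathcal Y$ into
$$
\mathcal Y_-=[-\tau,-c_0),\qquad\mathcal Y_0=[-c_0,c_0],\qquad\mathcal Y_+=(c_0,1-\tau].
$$
Let $z\in\{-1,0,1\}$ and $u=1\{z=0\}$, with $\Pr(u=1)=1/2$. With uniform signs $\epsilon_j$ independent of each other and of $z$, set
$$
x=(1,z,u,u\epsilon_0,u\epsilon_1,\dots,u\epsilon_{p-4}).
$$
The set $J$ omits only $z$.

On $\{z=\pm1\}$, all our laws have odds $e^{\gamma_0y}$, with $y$ independent of the signs. The joint density of $(z,y)$ there is
$$
\tfrac14\{1+z\phi(y)\},\qquad\phi(y)=c_1(1+e^{-\gamma_0y})\,\mathrm{sgn}(y+\tau-\tfrac12),\quad y\in\mathcal Y,
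$$
where $c_1>0$ is chosen so that $|\phi|\le1/2$. For any bounded function $k$,
$$
P\{(1-r)z\,k(y)\}=\frac{c_1}2\int_{\mathcal Y}\mathrm{sgn}(y+\tau-\tfrac12)k(y)\,dy.
$$
This equals $0$ for $k=1$ and $c_1/8$ for $k=y$. For $k=e^{ty}$ with $|t|\le2B$, its absolute value is at least $|t|/C$. All coordinates of $x$ other than $1$ and $z$ vanish when $z\ne0$. Hence the $z$-coordinate of $U(\theta)$ gives (A3)(i), and (A3)(ii) holds with $b_0^\top x=8z/c_1$.

Each value of $z$ has probability at least $1/8$. So the Gram matrix of $(1,z,u)$ has eigenvalues bounded below. The remaining coordinates are orthogonal to these and to each other, with second moment $1/2$. Given $z$, the fourth moment of $v^\top x$ is at most three times its squared second moment. Thus (A2) holds.

The CQF on $\{z\ne0\}$ can be written as a linear combination $\lambda(x)$ of $1-u$ and $z$, which vanishes when $u=1$. We use candidates
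$$
f_l(x)=\lambda(x)+u\,(2\sqrt\zeta\,\epsilon_0+g_l),
$$
where $2\sqrt\zeta\le c_0/2$, and $g_l$ is affine in $(\epsilon_j)_{j\ge1}$ with $|g_l|\le c_0/2$. Write $g_w=\sum_lw_lg_l$.

On $\{u=1\}$, the pair $(r,y)$ will be independent of $\epsilon_0$, and the CQF will be some $g^*$ in the convex hull of the $g_l$. All conditional densities will lie in $[1/3,3]$ on $\mathcal Y$. This gives (B1)–(B3) with $B=\max(1,|\gamma_0|)$ and a suitable $L$. In both families we shall check that
$$
\mathrm{EFPR}(w)=\zeta+\tfrac14E_\epsilon(g_w-g^*)^2,\tag{P.7}
$$
so that $\zeta_n=\zeta$.

**Step 2: the term $\psi_n$.** This step adapts the usual packing argument for aggregation (Tsybakov 2003). Let $M=\lfloor S/2\rfloor$. Take the $g_l$ to be $\pm c_0\epsilon_j/2$ for $1\le j\le M$, repeating one if $S$ is odd, and set $\varphi_0=0$.

Let $\phi_0$ equal $\pm1/|\mathcal Y_\pm|$ on $\mathcal Y_\pm$ and zero on $\mathcal Y_0$. For $g^*$ in the convex hull, give $y$ the conditional density $1+g^*\phi_0(y)$ on $\{u=1\}$. Its distribution function on $\mathcal Y_0$ is $\tau+y-g^*$. Thus the CQF is $g^*$, and (P.7) holds.

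Put $k=\min(M,\lceil1/\psi_n\rceil)$, $Q=2\lfloor M/k\rfloor$ and $t=c_*\sqrt{\psi_n/k}$. We claim that
$$
n\psi_n\le Ck\log Q.\tag{P.8}
$$
If $k=M$, this follows from $n\psi_n\le S\le3M$. Otherwise it suffices to show $n\psi_n^2\le C\log Q$. For $S\le\sqrt n$, the left side is at most $1$. For $S>\sqrt n$, it is at most $\log(eS/\sqrt n)$, while $k\le2\sqrt n$ gives $Q\ge\max\{2,S/(6\sqrt n)\}$. This proves (P.8).

Form $k$ disjoint groups of $Q/2$ indices in $\{1,\dots,M\}$. A word in $\{1,\dots,Q\}^k$ selects one signed variable $\pm\epsilon_j$ from each group. Let $g^*$ be $t$ times their sum. It lies in the convex hull because $kt\le\sqrt2c_*\le c_0/2$.

A Hamming ball of radius $k/8$ contains at most $Q^{k/8}e^{0.38k}\le Q^{3k/4}$ words. Hence there is a set $\mathcal C$ of at least $Q^{k/4}$ words with pairwise distances greater than $k/8$. The corresponding functions have squared $L_2$ distances between $kt^2/4$ and $4kt^2$.

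Bound the Kullback–Leibler divergence by the chi-square divergence of the complete data. The pairwise divergences for $3n$ observations are then at most $Cnkt^2$. By (P.8), this is at most $\frac1{16}\log|\mathcal C|$ for small $c_*$. Every test therefore has maximal error probability at least $1/3$, by Fano's inequality if $|\mathcal C|\ge4$ and by Pinsker's inequality otherwise.

Apply this to the test that selects the function nearest to $g_{\tilde w}$. Under some law, with probability at least $1/3$,
$$
\mathrm{Reg}(\tilde w)\ge kt^2/64=c_*^2\psi_n/64.
$$

**Step 3: laws for the term $a_n^2$.** Take $g_1=-c_0/2$ and $g_l=c_0/2$ for $l\ge2$. Under the null law $\mathbb P_0$, we have $\varphi_0=0$, and $y$ is uniform on $\mathcal Y$ and independent of the signs when $u=1$. Thus $g^*=0$, and the respondent subdensity is $\pi_0(y)=(1+e^{\gamma_0y})^{-1}$.

For the alternatives, put
$$
k=\min(s-1,\lceil1/\alpha\rceil),\qquad t=c_*\alpha,\qquad Q=\lfloor(p-4)/k\rfloor.
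$$
Form $k$ disjoint groups of $Q$ indices in $\{1,\dots,p-4\}$. For a set $A$ containing one index from each group, define
$$
v_A=t\sum_{j\in A}\epsilon_j-k\log\cosh t,\qquad\chi=e^{v_A}-1.
$$
The law $\mathbb P_A$ has odds $\exp(uv_A+\gamma_0y)$. Its coefficient vector has $k+1\le s$ nonzero entries and $\ell_1$-norm at most $3c_*$, so (A1) holds. Moreover $|\chi|\le Cc_*$, $E_\epsilon\chi=0$, and
$$
\sigma^2:=E_\epsilon\chi^2=(1+\tanh^2t)^k-1\ge kt^2/2\ge c_*^2a_n/4.
$$
For small $c_*$ we also have $\sigma^2\le c_0/2$.

Because $\gamma_0\ne0$, the functions $1$ and $e^{\gamma_0y}$ are linearly independent on every interval. We can therefore fix bounded functions $\phi_1^\pm,\phi_2^\pm$ supported on $\mathcal Y_\pm$ with
$$
\int\phi_1^\pm=\int e^{\gamma_0y}\phi_2^\pm=1,\qquad\int e^{\gamma_0y}\phi_1^\pm=\int\phi_2^\pm=0.
$$
Let $H^-$ and $H^+$ be the integrals of $\pi_0e^{\gamma_0y}$ over $[-\tau,\sigma^2]$ and $[\sigma^2,1-\tau]$. Define
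$$
\beta^\pm=-\chi H^\pm\mp(\chi+\chi^2-\sigma^2),\qquad
q_A=\pi_0+\beta^-\phi_1^-+\beta^+\phi_1^++\chi(\phi_2^+-\phi_2^-).
$$
On $\{u=1\}$, give $y$ the conditional density $q_A(y)\{1+(1+\chi)e^{\gamma_0y}\}$. This function lies in $[1/3,3]$ for small $c_*$. Its integrals below and above $\sigma^2$ are
$$
\begin{aligned}
(\tau+\sigma^2)+\chi H^-+\beta^--\chi(1+\chi)&=\tau,\\
(1-\tau-\sigma^2)+\chi H^++\beta^++\chi(1+\chi)&=1-\tau.
\end{aligned}
$$
So it is a density, its $\tau$-quantile is $g^*=\sigma^2$ for every value of the signs, and the respondent subdensity is $q_A$.

On $\mathcal Y_0$ the density is $1+\chi\pi_0e^{\gamma_0y}$, whose average over the signs is $1$. As $g_w$ and $g^*$ are constants, (P.7) follows.

**Step 4: indistinguishability.** We use a second-moment calculation for a random sparse support, as in Cai and Guo (2017). Let $1+\Lambda_A$ be the likelihood ratio of $\mathbb P_A$ to $\mathbb P_0$ for one observation $(x,r,ry)$. We have $\Lambda_A=0$ when $u=0$. When $u=1$,
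$$
\Lambda_A=\frac{q_A-\pi_0}{\pi_0}\quad\text{if }r=1,\qquad
\Lambda_A=-\frac{\beta^-+\beta^+}{1-\int\pi_0}\quad\text{if }r=0.
$$
For fixed $(r,ry)$, this is a linear combination of $\chi$ and $\chi^2-\sigma^2$ with bounded coefficients. It thus has mean zero over the signs, depends only on the signs in $A$, and changes by at most $Ct$ when one of them is flipped.

Under $\mathbb P_0$ and given $u=1$, the signs are independent of $(r,ry)$. Condition on $(r,ry)$ and the signs in $A\cap A'$. Then $\Lambda_A$ and $\Lambda_{A'}$ are independent. By the Efron–Stein inequality, each of their conditional means has second moment at most $Ct^2|A\cap A'|$. The Cauchy–Schwarz inequality gives
$$
E_{\mathbb P_0}(\Lambda_A\Lambda_{A'})\le Ct^2|A\cap A'|.
$$

Let $A,A'$ be independent and uniform, so that $|A\cap A'|$ is binomial with parameters $k$ and $1/Q$. Under the null, the likelihood ratio of the mixture $E_A\mathbb P_A^{\otimes3n}$ has second moment
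$$
E_{A,A'}\{1+E_{\mathbb P_0}(\Lambda_A\Lambda_{A'})\}^{3n}\le E_{A,A'}\,e^{3Cnt^2|A\cap A'|}\le\exp\big(kp^{3Cc_*^2}/Q\big).
$$
Since $k\le2\sqrt n$, we have $k/Q\le Cn/p\le Cp^{-\nu/(1+\nu)}$ for large $n$. For small $c_*$ the second moment tends to one. So the total variation distance between the mixture and the null tends to zero, uniformly over the stated ranges.

Consider the test that rejects when $g_{\tilde w}\ge\sigma^2/2$. For $n\ge n_0$, it errs with probability at least $1/3$ under $\mathbb P_0$ or under some $\mathbb P_A$. On that event, (P.7) gives
$$
\mathrm{Reg}(\tilde w)\ge\sigma^4/16\ge c_*^4a_n^2/256.
$$
Together with Step 2, this proves the theorem. ∎
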